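\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\egres}{\textsc{egres}}
\newcommand{\saa}{\textsc{saa}}
\newcommand{\crc}{\textsc{crc}}
\newcommand{\swa}{\textsc{swa}}
\newcommand{\ila}{\textsc{ila}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTc}{\mathrm{OPT}_{\mathrm{con}}}

\begin{document}

\title{A Constant-Factor Approximation for Total Evacuation Time in Urban Evacuation Routing and Scheduling}
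\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evacuation plan gives each populated location a route and a departure schedule. We study the problem of minimizing total evacuation time in the game \egres{} of Islam et al., in which roads have hard capacities and constant travel times, and vehicles cannot wait after departing. We give a deterministic polynomial-time constant-factor approximation that works on every directed network, with arbitrary capacities, travel times and populations. We then consider confluent routes, which never separate after meeting. Let $\kappa$ be the ratio of the largest road capacity to the smallest. We approximate the best confluent plan within $(1+\varepsilon)(2\sqrt\kappa+\sqrt2)^2$ in polynomial time, and we show that the factor $4\kappa-\varepsilon$ is {\sf NP-hard} to achieve. Unless ${\sf P}={\sf NP}$, the best possible factor is therefore $4\kappa+O(\sqrt\kappa)$, regardless of the size of the network. In pseudo-polynomial time, the same guarantee is attained by an exact Nash equilibrium under the confluent route constraint. For uniform capacities, this equilibrium is within $11.66$ of the best confluent plan. The sequential algorithm previously proposed for the game can lose a factor approaching the number of players, in every player order.
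\end{abstract}

\section{Introduction}
Before a hurricane or a wildfire reaches a city, its residents have to leave on roads that cannot carry all of them at once. A planner must decide $(i)$ which route each neighborhood takes, and $(ii)$ when its vehicles depart. The two decisions interact. Short routes tend to share bottlenecks and force late departures, while routes that avoid each other can be long.

Islam \emph{et al.}~\cite{islam2024} model this as the \textit{Evacuation Game: Routing and Scheduling} (\egres{}), with the aim of minimizing the sum of the evacuation times. In view of earlier inapproximability results~\cite{golin2017,islam2023}, they compute equilibria in place of optimal plans. Their \textit{Sequential Action Algorithm} (\saa{}) finds an equilibrium under the \textit{Confluent Route Constraint} (\crc{}), which forbids routes to separate once they have met. On two real road networks, its cost is close to that of the best confluent plan. However, \saa{} has no approximation guarantee, and Example~\ref{ex:saa} below shows that no order of the players makes it good in general. Whether a provably good plan, or a provably good equilibrium, can be computed was left open.

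This paper answers these questions. Our \textbf{first} contribution is a polynomial-time constant-factor approximation for the social optimum of \egres{}, with no restriction on the instance (Theorem~\ref{thm:general}). The constant, $896$, is not optimized. Our \textbf{second} contribution is a polynomial-time algorithm that approximates the best confluent outcome within $(1+\varepsilon)(2\sqrt\kappa+\sqrt2)^2$, where $\kappa$ is the ratio of the largest capacity to the smallest (Theorem~\ref{thm:confluent}). Its main ingredient is a concave program over node labels. The solution selects an acyclic subnetwork in which \emph{every} route is short and enough capacity remains, so that travel times can be ignored from then on. Our \textbf{third} contribution is that the same guarantee holds for an exact equilibrium under \crc{}, which we find in pseudo-polynomial time (Corollary~\ref{cor:eq}). We also deduce that confluence costs only a constant factor when $\kappa$ and the out-degrees are bounded (Corollary~\ref{cor:price}). \textbf{Finally}, we prove that the factor $4\kappa-\varepsilon$ is {\sf NP-hard} to achieve for confluent outcomes (Theorem~\ref{thm:hard}). Thus the leading term of our guarantee is optimal, including its constant, unless ${\sf P}={\sf NP}$. Neither algorithm builds a time-expanded graph. Our results are theoretical, and we report no experiments.

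\section{Related Works}
Confluent evacuation plans have mainly been computed by integer programming and heuristic search~\cite{even2015,islam2023}. Islam \emph{et al.}~\cite{islam2023} showed that the minimum total evacuation time of a confluent plan is hard to approximate within a logarithmic factor. Golin, Khodabande and Qin~\cite{golin2017} had proved the same for the completion time. They also proved a hardness factor of $3/2$ for the completion time without confluence, and gave polylogarithmic bicriteria approximations for confluent flows over time. Our results show that, for the total time, logarithmic hardness needs both confluence and an unbounded capacity ratio. To our knowledge, no guarantee independent of the network size was known for the total time in general directed networks, with or without confluence.

More is known about static flows. For uniform node capacities and $k$ sinks, Chen \emph{et al.}~\cite{chen2007} make a flow confluent while increasing its congestion by a factor of at most $1+\ln k$. They show that a logarithmic loss is unavoidable, and that a constant fraction of the demand can be routed with no increase. Our rounding step (Lemma~\ref{lem:round}) is a variant of their procedure, and its contraction and cycle-canceling operations are theirs. Shepherd, Vetta and Wilfong~\cite{svw2015} give polylogarithmic approximations for demand maximization with non-uniform capacities, under the no-bottleneck assumption. For single-source unsplittable flows, see~\cite{dgg1999,skutella2002} and the recent cost guarantee of Kumar and Swamy~\cite{kumar2026}. Grouping demands by powers of two, as we do, is standard in that literature. These static results do not provide departure schedules.

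Jahanjou, Kantor and Rajaraman~\cite{jahanjou} minimize total weighted completion time in multicommodity networks. When one path must be chosen per request and there are no travel times, they obtain the ratio $O(\log n/\log\log n)$. They obtain a constant ratio for unit packets that may wait at nodes. In \egres{}, a whole population shares one path and nobody may wait along it.

We use three further known ideas. Our linear programs have the objective that Ford and Fulkerson~\cite{ford1958} introduced for maximum flows over time. Concatenating partial solutions of geometrically growing length comes from minimum latency problems~\cite{blum1994}. Our reduction uses a half-grid of disjoint-path gadgets, following~\cite{guruswami2003,sv2017,golin2017}.

\section{Problem Formulation}
We begin by recalling the model of~\cite{islam2024}.

\begin{definition}
An \textbf{evacuation network} is a directed graph $\cG=(\cV,\cA)$ on $n$ nodes, with disjoint sets $\cE$ of \emph{sources} and $\cS$ of \emph{safe nodes}. Edge $e$ admits $c_e$ evacuees per timestep and has travel time (or \emph{length}) $\tau_e$. Source $v$ holds $d_v$ evacuees and has a path to $\cS$. All these numbers are positive integers.
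\end{definition}

We write $N=|\cE|$, $M=\sum_v d_v$, $\tau=\sum_e\tau_e$ and $\kappa=c_{\max}/c_{\min}$. As in~\cite{islam2024}, the time horizon is $T_{max}=n\tau+M-1$.

\begin{definition}
The game \textbf{\egres{}} has one player per source. A player chooses one simple path to $\cS$ (her \emph{route}) and a departure time in $\{0,1,\dots\}$ for each of her evacuees. Evacuees travel without stopping. Her cost is the sum of their arrival times. She pays a prohibitive penalty instead if an edge of her route is ever overloaded, or if one of her evacuees arrives after $T_{max}$. An outcome is \textbf{feasible} if nobody is penalized, and its \textbf{cost} is then the sum of all arrival times.
\end{definition}

\begin{definition}
Routes are \textbf{confluent} if any two that share a node coincide from that node on. A \textbf{branch} is then a maximal set of sources whose routes have the same last edge. A feasible confluent outcome is an \textbf{equilibrium under \crc{}} if no player can lower her cost by a deviation that keeps the routes confluent.
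\end{definition}

Let $\OPT$ be the least cost of a feasible outcome, and $\OPTc$ the least cost of a feasible confluent outcome. Stopping routes at their first safe node never hurts. We therefore discard the edges that leave safe nodes, and the nodes that cannot reach $\cS$. Routes in different branches then share no edge and no non-safe node, so branches can be scheduled separately.

\begin{lemma}
\label{lem:branch}
(a) Let $B$ be a branch with $D$ evacuees and route lengths $\ell_v$, and let $c\ge1$ be an integer. There is a schedule for $B$ in which everyone departs by time $D-1$, at most $c$ evacuees arrive per timestep, and at most $c$ enter any edge per timestep. Its cost is at most $\sum_{v\in B}d_v\ell_v+D^2/(2c)$.

(b) In a feasible outcome, any $D$ evacuees that use a common edge of capacity $c$ have total arrival time at least $D^2/(2c)$.
\end{lemma}
\begin{proof}
(a) Number the evacuees $0,\dots,D-1$, source by source, in nondecreasing order of route length. Let evacuee $j$ depart at time $\lfloor j/c\rfloor$. The departure times sum to at most $D^2/(2c)$. Evacuees whose numbers differ by at least $c$ arrive at different times. By confluence, evacuees that enter an edge together also arrive together.

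(b) The $j$th of them to enter the edge arrives no earlier than $\lceil j/c\rceil$. Sum over $j=1,\dots,D$.
\end{proof}

In our approximation algorithms, the schedule of each source consists of a constant number of intervals with constant departure rate. \emph{Polynomial time} refers to the binary input size.

\begin{example}
\label{ex:saa}
\saa{} takes the players in a given order, and lets each choose a best response under \crc{} to her predecessors. Consider sources $u_1,\dots,u_N$, $N\ge2$, with $d$ evacuees each, and safe nodes $z,z_1,\dots,z_N$. All capacities are $1$. The edges of the path $v_0v_1\cdots v_Nz$ and the edges $(u_i,v_0)$ have length $1$. The edges $(u_i,v_i)$ and $(v_i,z_i)$ have length $2N$.

Whoever moves first takes her unique shortest route, which visits all of $v_0,\dots,v_N$. Every other route must then end with $(v_N,z)$, so the cost is at least $N^2d^2/2$. The disjoint routes $u_iv_iz_i$ cost at most $N(d^2/2+4Nd)$. As $d$ grows, the ratio of these bounds tends to $N$.
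\end{example}

This leads to three problems.
\begin{problem}
\label{prob:general}
Can $\OPT$ be approximated within a constant factor in polynomial time?
\end{problem}
\begin{problem}
\label{prob:confluent}
Can we find a confluent outcome, or an equilibrium under \crc{}, with a guarantee that does not depend on the size of the network?
\end{problem}
\begin{problem}
\label{prob:hard}
How far can such guarantees be improved?
\end{problem}

\section{Theoretical Analysis of \egres{}}
We first state a rounding tool, and then treat Problems~\ref{prob:general}--\ref{prob:hard} in order.

\subsection{Rounding a Static Flow}
Call a static flow \emph{thin} if at most one unit leaves each non-safe node. In the next lemma each source has a \emph{rate}, which the flow carries, and an unrelated \emph{weight}, which we want to balance.

\begin{lemma}
\label{lem:round}
In an acyclic network, let each source $v$ have a rational weight $w_v>0$ and rate $r_v>0$. Suppose that a thin flow sends $r_v$ from every source $v$ to the safe nodes. In polynomial time, we can find confluent routes and an order of each branch with the following property. Let $x_B$ be the total weight of branch $B$, and let $h_v$ be the total weight of $v$ and its predecessors in its branch. Then
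\begin{equation}
\label{eq:tail}
\sum_{v:\,h_v>t}r_v\le|\{B:x_B>t\}|\qquad\text{for all }t\ge0.
\end{equation}
Consequently,
\begin{equation}
\label{eq:squares}
\sum_B x_B^2\le4\sum_v w_v^2/r_v .
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{app:round}.

\subsection{Approximating the Social Optimum}
\begin{theorem}
\label{thm:general}
For every instance of \egres{}, a feasible outcome of cost at most $896\cdot\OPT$ can be computed in deterministic polynomial time. Its routes need not be confluent.
\end{theorem}

For the analysis, fix an optimal outcome with routes $P_v$. Let $m_v$ be the earliest time by which at least half of the evacuees of $v$ are safe. At least half of them arrive at time $m_v$ or later, so
\begin{equation}
\label{eq:median}
\sum_v d_vm_v\le2\cdot\OPT .
\end{equation}
For $T\ge1$, let $\cE_T=\{v\in\cE:m_v\le T\}$. Each $v\in\cE_T$ has a route of length at most $T$. Counting the evacuees that are safe by time $T$ gives
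\begin{equation}
\label{eq:load}
\sum_{v\in\cE_T:\,e\in P_v}d_v\le2Tc_e\qquad\text{for all }e\in\cA .
\end{equation}
We write $d(R)=\sum_{v\in R}d_v$, and similarly for other quantities. The next lemma competes with $\cE_T$ without knowing it.

\begin{lemma}
\label{lem:wave}
Given $R\subseteq\cE$ and a rational $T\ge1$, we can compute in polynomial time a set $R'\subseteq R$ with $d(R')\ge d(R\cap\cE_T)/4$, together with routes and a schedule that evacuate all of $R'$ within time $28T$ and respect the capacities.
\end{lemma}
\begin{proof}
Call $v\in R$ \emph{heavy} if $d_v\ge6T$, and \emph{light} otherwise. Let $R_h$ and $R_l$ be the heavy and light sources in $R\cap\cE_T$. We use one stage for each type, of duration at most $14T$. A stage starts when the last evacuee of the previous one arrives, so stages do not interfere. For a static flow $f$ of value $|f|$, define
\[
\pi(f)=2T|f|-\sum_e\tau_ef_e .
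\]

\textbf{Heavy stage.} For heavy $v$, let $q_v\in\{1,2,4,\dots\}$ satisfy $6Tq_v\le d_v<12Tq_v$. For each value $q$ that occurs, we seek a flow $f^q$ on the edges with $c_e\ge3q$. In it, each source with $q_v=q$ sends at most one unit to $\cS$. We solve the linear program that maximizes $\sum_q q\,\pi(f^q)$ subject to $\sum_q qf^q_e\le c_e/3$ for all $e$. By~\eqref{eq:load}, sending one unit along $P_v$ for every $v\in R_h$ is feasible. Hence the optimum is at least $Tq(R_h)$.

By the integrality of minimum-cost flows, we can replace each $f^q$ by an integral flow $g^q\le\lceil f^q\rceil$ with supplies in $\{0,1\}$ and $\pi(g^q)\ge\pi(f^q)$. Decompose these flows into simple paths and cycles. Discard the cycles and the paths longer than $2T$, which does not decrease $\pi$. What remains is one route for each source in a set $R_h'$ with $2Tq(R'_h)\ge Tq(R_h)$. Therefore
\[
d(R_h')\ge6Tq(R_h')\ge3Tq(R_h)\ge d(R_h)/4 .
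\]
Each $v\in R'_h$ sends $q_v$ evacuees per timestep until it is empty. The number entering $e$ in one timestep is at most
\[
\sum_q q\lceil f^q_e\rceil\le\frac{c_e}3+\sum_{q\le c_e/3}q\le c_e ,
\]
because the values $q$ are distinct powers of two. Everyone departs before time $12T$ and arrives before time $14T$.

\textbf{Light stage.} Find a flow $f$ that maximizes $\pi(f)$, subject to $f_e\le c_e$, in which each light source $v$ sends an amount $y_v\le d_v/(6T)<1$. By~\eqref{eq:load}, sending $d_v/(6T)$ along $P_v$ for every $v\in R_l$ is feasible. Hence $2T|f|\ge\pi(f)\ge d(R_l)/6$.

The support of $f$ is acyclic. Moreover, \emph{every} path in the support from a source with $y_v>0$ to $\cS$ has length at most $2T$. Otherwise, removing a little flow along the cycle or the path would increase $\pi$.

Split each edge $e$ into $\lceil f_e\rceil\le\min\{c_e,N\}$ \emph{lanes}. Form a new network whose nodes are the lanes, the sources with $y_v>0$, and the safe nodes. A source $v$ points to all lanes of the edges leaving $v$. A lane of $(u,v)$ points to all lanes of the edges leaving $v$, or to $v$ if $v$ is safe. This network is acyclic. Dividing $f_e$ equally among the lanes of $e$, and splitting proportionally at each node of $\cG$, gives a thin flow in it.

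Apply Lemma~\ref{lem:round} to this network with $w_v=r_v=y_v$. The resulting routes correspond to simple paths of length at most $2T$ in $\cG$. By~\eqref{eq:tail} with $t=1$,
\[
\sum_B\max\{x_B-1,0\}\le\sum_{v:\,h_v>1}y_v\le\sum_B\min\{x_B,1\}.
\]
The two outer sums add up to $|f|$, so $\sum_B\min\{x_B,1\}\ge|f|/2$.

In each branch, select whole sources until their population reaches $6T$ or the branch is exhausted. The population selected in $B$ is less than $12T$. It is at least $6T\min\{x_B,1\}$, since $d_v\ge6Ty_v$. The set $R_l'$ of selected sources thus satisfies $d(R_l')\ge3T|f|\ge d(R_l)/4$.

In each branch, let the selected evacuees depart one per timestep, in nondecreasing order of route length. Their arrival times are then distinct. Two evacuees entering the same lane at the same time would belong to one branch and arrive together. So each lane receives at most one evacuee per timestep, and edge $e$ receives at most $c_e$. Everyone arrives before time $14T$. We take $R'=R_h'\cup R_l'$.
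\end{proof}

We call the output of Lemma~\ref{lem:wave} a \emph{wave}. The Successive Waves Algorithm (\swa{}, Algorithm~\ref{alg:swa}) runs waves one after another.

\begin{algorithm}[t]
\caption{Successive Waves Algorithm (\swa{})}
\label{alg:swa}
\KwIn{An instance of \egres{}}
\KwOut{A feasible outcome}
$R\gets\cE$, $k\gets0$\\
\While{$R\neq\emptyset$}{
Compute a wave $R'$ for $R$ and $T_k=(8/7)^k$.\\
Start it as soon as all earlier waves have arrived.\\
$R\gets R\setminus R'$, $k\gets k+1$
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $U_k=d(R)$ before wave $k$, and let $u(T)=d(\cE\setminus\cE_T)$. Since $d(R\cap\cE_T)\ge d(R)-u(T)$, Lemma~\ref{lem:wave} gives
\begin{equation}
\label{eq:rec}
U_{k+1}\le\tfrac34U_k+\tfrac14u(T_k).
\end{equation}
We have $u(T)=0$ for $T\ge T_{max}$, so \swa{} stops after $O(\log T_{max}+\log M)$ waves. At most $N$ stages are nonempty, and a stage with $D\ge1$ evacuees lasts at most $D-1+\tau$. Hence everyone arrives by $M-1+N\tau\le T_{max}$, and the outcome is feasible.

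At most $U_k$ evacuees are not yet safe during wave $k$. The cost is therefore at most $28\Psi$, where $\Psi=\sum_kT_kU_k$. For $m\ge1$ we have $\sum_{k:T_k<m}T_k\le8m-7$, and so $\sum_kT_ku(T_k)\le8\sum_vd_vm_v-7M$. Multiplying~\eqref{eq:rec} by $T_{k+1}$ and summing gives
\[
\Psi\le M+\tfrac67\Psi+\tfrac27\Big(8\sum_vd_vm_v-7M\Big).
\]
Thus $\Psi\le16\sum_vd_vm_v\le32\cdot\OPT$ by~\eqref{eq:median}, and the cost is at most $896\cdot\OPT$.
\end{proof}

\subsection{Finding a Good Confluent Equilibrium}
The routes of \swa{} may cross. To solve Problem~\ref{prob:confluent}, we need a single set of confluent routes that serves early and late evacuees alike. We compare it with a permissive benchmark.

\begin{definition}
A \textbf{plan of throughput $c$} sends each evacuee to $\cS$ along a simple path of her own, with waiting allowed, so that at most $c$ evacuees leave any non-safe node per timestep. We denote its total arrival time by $C$, and the total length of the evacuees' paths by $L$. Note that $M\le L\le C$.
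\end{definition}

A feasible confluent outcome uses only one edge out of each node, so it is a plan of throughput $c_{\max}$.

\begin{theorem}
\label{thm:confluent}
Given an instance of \egres{}, an integer $c\ge c_{\min}$ and a rational $\varepsilon\in(0,1)$, we can compute, in time polynomial in the input size and $1/\varepsilon$, a feasible confluent outcome whose cost is at most
\[
(1+\varepsilon)\Big(2\sqrt{cC/c_{\min}}+\sqrt{2L}\Big)^2
\]
for every plan of throughput $c$. In particular, for $c=c_{\max}$ the cost is at most $(1+\varepsilon)(2\sqrt\kappa+\sqrt2)^2\,\OPTc$.
\end{theorem}

\subsubsection{Labeling the Nodes}
Put $w_v=d_v/c$ for sources, $w_v=0$ for other nodes, and $W=M/c$. Fix a rational $\mu>0$, which will trade travel time against waiting time.

\begin{definition}
A \textbf{labeling} assigns numbers $0\le\alpha_v\le\beta_v$ to each non-safe node $v$, and $\beta_z=0$ to each safe node $z$, such that
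\begin{equation}
\label{eq:label}
\alpha_u\le\beta_v+\mu\tau_{e}\qquad\text{for every edge }e=(u,v).
\end{equation}
Its \textbf{value} is $\Phi=S-Y/2$, where
\[
S=\sum_vw_v\beta_v,\qquad Y=\sum_{v\notin\cS}(\beta_v^2-\alpha_v^2).
\]
\end{definition}

Informally, $\beta_v$ estimates when the evacuation of $v$ ends, and $[\alpha_v,\beta_v]$ is the period in which $v$ is a bottleneck. Every labeling gives a lower bound on every plan.

\begin{lemma}
\label{lem:dual}
For every labeling and every plan of throughput $c$, we have $c\,\Phi\le C+\mu L$.
\end{lemma}
\begin{proof}
Consider an evacuee with source $s$, path $P$ of length $\ell$, and arrival time $t$. Take the interval $[\alpha_v,\beta_v]$ for each non-safe node $v$ of $P$, and the interval $[\beta_v,\beta_v+\mu\tau_e]$ for each edge $e=(u,v)$ of $P$. By~\eqref{eq:label} and induction from the safe end of $P$, these intervals cover $[0,\beta_s]$. Writing $|\cdot|$ for the length of an interval, we get
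\[
\beta_s\le t+\mu\ell+\sum_{v\in P\setminus\cS}\big|[\alpha_v,\beta_v]\cap[t,\infty)\big| .
\]
For each $h\ge0$, at most $ch$ evacuees both leave $v$ and arrive by time $h$. Summing over all evacuees therefore gives
\[
cS\le C+\mu L+\sum_{v\notin\cS}\int_{\alpha_v}^{\beta_v}ch\,dh=C+\mu L+cY/2 .\qedhere
\]
\end{proof}

Although $\Phi$ is not concave in the labels, maximizing it is a concave program in their squares. This gives the next lemma, which is proved in Appendix~\ref{app:labels}. Let $K=2\mu\tau+8n^2W$.

\begin{lemma}
\label{lem:compute}
For rational $\delta>0$, we can compute a rational labeling whose value is within $\delta$ of the maximum, and in which $\mu\le\beta_v\le K$ for all $v\notin\cS$. The time is polynomial in the binary size of the instance, $c$, $\mu$ and $\delta$.
\end{lemma}

\subsubsection{Selecting a Subnetwork}
We now show that a nearly optimal labeling controls travel time and congestion together. For rational $\eta\in(0,1)$, put
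\begin{equation}
\label{eq:delta}
\theta=(\eta\mu)^2,\qquad\delta=\min\Big\{\eta^2W,\ \frac{\eta\theta}2,\ \frac{\theta}{6cK}\Big\}.
\end{equation}

\begin{lemma}
\label{lem:sub}
Take the labeling of Lemma~\ref{lem:compute} for this $\delta$. Let $\cG'$ consist of the edges $e=(u,v)$ with $\beta_u-\beta_v\ge(1-\eta)\mu\tau_e$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $(1-\eta)\,cS\le2(C+\mu L)$ for every plan of throughput $c$.
\item $\cG'$ is acyclic, and every path in $\cG'$ that starts at $v$ has length at most $\beta_v/((1-\eta)\mu)$.
\item $\cG'$ has a thin flow that sends $r_v=w_v/((1+\eta)^2\beta_v)$ from every source $v$ to $\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\Gamma=(C+\mu L)/c$, so that $\Gamma\ge W$. Multiplying all labels by $1-\eta$ gives another labeling. Hence
\[
(1-\eta)S-(1-\eta)^2\,Y/2\le S-Y/2+\delta ,
\]
and so $(2-\eta)Y/2\le S+\delta/\eta\le S+\eta\Gamma$. Lemma~\ref{lem:dual} gives $Y/2\ge S-\Gamma$. Together, these give $(1-\eta)S\le2\Gamma$.

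(ii) Sum the inequality that defines $\cG'$ along a cycle or a path.

(iii) Let $X$ be a set of non-safe nodes. Let $Z\supseteq X$ be the set of non-safe nodes that have no path to $\cS$ in $\cG'$ avoiding $X$. By the max-flow min-cut theorem with node capacities, it suffices to prove $r(Z)\le|X|$, where $r_v=0$ for non-sources.

Increase $\beta_v^2$ by $\theta$ for all $v\in Z$, and increase $\alpha_v^2$ by $\theta$ for all $v\in Z\setminus X$. We claim that the new values $\alpha',\beta'$ form a labeling. Clearly $\alpha'\le\beta'$. We only need to check~\eqref{eq:label} for edges $e=(u,v)$ with $u\in Z\setminus X$.
\begin{itemize}[leftmargin=*]
\item \textbf{Case 1:} $e$ is in $\cG'$. Then $v\in Z$, and
\[
(\alpha_u')^2\le(\beta_v+\mu\tau_e)^2+\theta\le(\beta_v'+\mu\tau_e)^2 .
\]
\item \textbf{Case 2:} $e$ is not in $\cG'$. Since $\tau_e\ge1$,
\[
\alpha_u'\le\beta_u+\eta\mu<\beta_v+(1-\eta)\mu\tau_e+\eta\mu\le\beta'_v+\mu\tau_e .
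\]
\end{itemize}
This proves the claim. The change increases $Y$ by exactly $\theta|X|$. For $v\in Z$, the bound $\beta_v\ge\mu$ gives
\[
\beta_v'-\beta_v=\frac{\theta}{\beta_v'+\beta_v}\ge\frac{\theta}{2(1+\eta)\beta_v},
\]
so $S$ increases by at least $\theta(1+\eta)r(Z)/2$. As $\Phi$ can increase by at most $\delta$,
\[
(1+\eta)\,r(Z)\le|X|+2\delta/\theta .
\]
If $X\ne\emptyset$, the right side is at most $(1+\eta)|X|$. If $X=\emptyset$, then $Z$ contains no source, because every source has $(1+\eta)r_v\ge1/(2cK)>2\delta/\theta$.
\end{proof}

\subsubsection{Calculating the Outcome}
The Interval Label Algorithm (\ila{}, Algorithm~\ref{alg:ila}) combines these steps. We write $\rho=c/c_{\min}$.

\begin{algorithm}[t]
\caption{Interval Label Algorithm (\ila{})}
\label{alg:ila}
\KwIn{An instance of \egres{}, $c$, $\varepsilon$}
\KwOut{A feasible confluent outcome}
$\eta\gets\varepsilon/8$\\
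\For{each $\mu=(1+\eta)^j/(2\rho)\le2T_{max}$, $j=0,1,\dots$}{
Compute $\cG'$ and the thin flow of Lemma~\ref{lem:sub}.\\
Obtain routes in $\cG'$ from Lemma~\ref{lem:round}, with weights $w_v$ and rates $r_v$.\\
Schedule each branch by Lemma~\ref{lem:branch}(a), with $c_{\min}$ evacuees per timestep.
}
\Return the cheapest outcome found.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:confluent}]
\ila{} runs in polynomial time. In each of its outcomes, capacities are respected and everyone arrives by $M-1+\tau\le T_{max}$.

Fix $\mu$. Branch $B$ has $cx_B$ evacuees. By Lemma~\ref{lem:branch}(a), inequality~\eqref{eq:squares} and Lemma~\ref{lem:sub}, the cost is at most
\begin{align*}
\sum_vd_v\ell_v+\sum_B\frac{(cx_B)^2}{2c_{\min}}
&\le\frac{cS}{(1-\eta)\mu}+2\rho(1+\eta)^2cS\\
&\le\frac{2\,(2\rho+1/\mu)(C+\mu L)}{(1-\eta)^3}.
\end{align*}
We may assume $C\le MT_{max}$, since otherwise every feasible outcome meets the claimed bound. Then $\mu^*=\sqrt{C/(2\rho L)}$ lies between $1/(2\rho)$ and $T_{max}$. So \ila{} tries some $\mu\in[\mu^*,(1+\eta)\mu^*]$. For this $\mu$, the last numerator is at most $1+\eta$ times
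\[
2\,(2\rho+1/\mu^*)(C+\mu^*L)=\big(2\sqrt{\rho C}+\sqrt{2L}\big)^2 .
\]
Finally, $(1+\eta)(1-\eta)^{-3}\le(1-\eta)^{-4}\le1+\varepsilon$. For the last statement of the theorem, compare with an optimal confluent outcome and use $L\le C$.
\end{proof}

Islam \emph{et al.}~\cite{islam2024} observed that an improving deviation from a feasible outcome harms nobody. This lets us turn our outcome into an equilibrium.

\begin{corollary}
\label{cor:eq}
An equilibrium under \crc{} of cost at most $(1+\varepsilon)(2\sqrt\kappa+\sqrt2)^2\,\OPTc$ can be computed in time polynomial in the input size, $T_{max}$ and $1/\varepsilon$. For uniform capacities and small enough $\varepsilon$, the factor is below $11.66$.
\end{corollary}
\begin{proof}
Start from the outcome of \ila{} with $c=c_{\max}$. While some player can improve under \crc{}, give her a best response (Appendix~\ref{app:br}). She is not penalized after the move, and edges outside her new route only lose traffic. So the outcome stays feasible, and the other players' costs do not change. The total cost is an integer that starts at no more than $MT_{max}$ and decreases with every move.
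\end{proof}

\begin{corollary}
\label{cor:price}
If every node has out-degree at most $\Delta$, then $\OPTc\le(2\sqrt{\Delta\kappa}+\sqrt2)^2\,\OPT$. This remains true if, in defining $\OPT$, evacuees may take individual routes and wait at nodes.
\end{corollary}
\begin{proof}
Every such solution is a plan of throughput $\Delta c_{\max}$. Apply Theorem~\ref{thm:confluent} and let $\varepsilon\to0$.
\end{proof}

\subsection{Bounds on Approximability}
We turn to Problem~\ref{prob:hard}.

\begin{theorem}
\label{thm:hard}
Fix $\varepsilon>0$. The following hold even when all travel times are $1$ and populations are polynomially bounded.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For any fixed positive integers $c_{\min}\le c_{\max}$ with ratio $\kappa$, it is {\sf NP-hard} to approximate $\OPTc$ within $4\kappa-\varepsilon$ on networks with capacities in $\{c_{\min},c_{\max}\}$.
\item It is {\sf NP-hard} to approximate $\OPT$ within $3/2-\varepsilon$.
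\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ be a directed graph with distinct nodes $s_1,t_1,s_2,t_2$. It is {\sf NP}-complete to decide whether $H$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{fortune1980}. We may assume that each of the two paths exists on its own.

(a) \textbf{Constants.} Fix a small $\gamma>0$. For positive $\lambda_1,\dots,\lambda_k$, let
\[
P=\sum_{j,j'=1}^k\min\{j,j'\}\,\lambda_j\lambda_{j'},\qquad Q=\sum_{j=1}^k(j\lambda_j)^2 .
\]
For $\lambda_j=j^{-3/2}$ we have $Q=\sum_j1/j$ and
\[
P\ge2\sum_{j}j^{-3/2}\sum_{i<j}i^{-1/2}\ge4\sum_j\frac{\sqrt j-1}{j^{3/2}}\ge4Q-12 .
\]
(This is the usual extremal sequence for Hardy's inequality.) Taking $k$ large and perturbing, we obtain rationals $\lambda_j>0$ with $P\ge(4-\gamma)Q$. Choose integers $\sigma$ and $J$ with $\sigma\ge\sqrt{\kappa P}$ and $J\ge\kappa k\sigma^2/(\gamma Q)$. None of these constants depends on $H$.

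\textbf{Network.} There is one safe node $z$. A \emph{crossing} is a copy of $H$. Populations are scaled by a number $\Lambda$, chosen below.
\begin{itemize}[leftmargin=*]
\item \emph{Row} $j$, for $1\le j\le k$, has \emph{major} sources $u_{j,1},\dots,u_{j,j}$ with $\Lambda\lambda_j$ evacuees each, and crossings $H_{j,1},\dots,H_{j,j-1}$. For $i<j$, one edge leads from $u_{j,i}$ to $s_2$ in $H_{j,i}$, and one from $t_2$ in $H_{j,i}$ to $u_{j,i+1}$.
\item \emph{Column} $i$ starts at $u_{i,i}$. It passes through $H_{i+1,i},\dots,H_{k,i}$, then through $J$ \emph{tail} crossings of its own, and ends at $z$. Its edges enter each crossing at $s_1$ and leave it at $t_1$.
\item Each tail crossing has a \emph{minor} source with $\Lambda\sigma/J$ evacuees, whose only edge leads to $s_2$. It also has a \emph{side exit}, which is an edge from $t_2$ to $z$.
\end{itemize}
Side exits have capacity $c_{\min}$, and all other edges have capacity $c_{\max}$. We have $M=O(\Lambda)$ and $\tau=O(|H|)$. So we can choose $\Lambda=O(|H|)$ such that all populations are integers and $M\tau\le\gamma\Lambda^2Q/(2c_{\max})$.

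\textbf{Case 1: the disjoint paths exist.} Use them in every crossing. Send the sources of row $j$ along their row and then along column $j$. Send each minor source through its side exit. These routes are confluent, and Lemma~\ref{lem:branch}(a) gives
\[
\OPTc\le M\tau+\frac{\Lambda^2Q}{2c_{\max}}+\frac{k\Lambda^2\sigma^2}{2Jc_{\min}}\le(1+2\gamma)\frac{\Lambda^2Q}{2c_{\max}} .
\]

\textbf{Case 2: the disjoint paths do not exist.} Consider any feasible confluent outcome. If a route passes through a crossing from $s_1$ to $t_1$, then the source attached to $s_2$ in that crossing is in the same branch. Indeed, the route of that source leaves the crossing at $t_1$ or at $t_2$, and in either case it meets the first route.

Suppose that some major source does not use a side exit. Its route then passes through all $J$ tail crossings of one column from $s_1$ to $t_1$. Its branch has at least $\Lambda\sigma$ evacuees. By Lemma~\ref{lem:branch}(b), the cost is at least $\Lambda^2\sigma^2/(2c_{\max})\ge\Lambda^2P/(2c_{\min})$.

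Suppose instead that all major sources use side exits. Let $n_{B,j}$ be the number of sources of row $j$ in branch $B$. For every $j'>j$, a route from row $j$ enters some crossing $H_{j',i}$ at $s_1$. If it leaves at $t_1$, its branch contains $u_{j',i}$. If it leaves at $t_2$, it visits $u_{j',i+1}$, so its branch contains that source. Hence $n_{B,j}\ge1$ implies $n_{B,j'}\ge1$ for all $j'\ge j$. It follows that
\[
\sum_Bn_{B,j}\,n_{B,j'}\ge\min\{j,j'\}\qquad\text{for all }j,j'.
\]
By Lemma~\ref{lem:branch}(b), the cost is again at least
\[
\frac{\Lambda^2}{2c_{\min}}\sum_B\Big(\sum_jn_{B,j}\lambda_j\Big)^2\ge\frac{\Lambda^2P}{2c_{\min}} .
\]
The two cases differ by a factor of at least $\kappa(4-\gamma)/(1+2\gamma)$, which exceeds $4\kappa-\varepsilon$ for small $\gamma$.

(b) We adapt the idea used for the completion time in~\cite{golin2017}. Replace each node of $H$ by an edge in the standard way. Attach a source with $2\Lambda$ evacuees to $s_1$, and a source with $\Lambda$ evacuees to $s_2$. Join $t_1$ and $t_2$ to a safe node. The exit from $t_2$ has capacity $1$, and all other edges have capacity $2$.

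If the disjoint paths exist, then $\OPT\le3\Lambda^2/2+3\Lambda\tau$. If they do not, then the two routes share an edge, or the larger source exits from $t_2$. By Lemma~\ref{lem:branch}(b), the cost is at least $(3\Lambda)^2/4$ or $2\Lambda^2+\Lambda^2/4$, respectively. Both equal $9\Lambda^2/4$. Take $\Lambda$ to be a large constant multiple of $\tau$.
\end{proof}

The gap between Theorems~\ref{thm:confluent} and~\ref{thm:hard}(a) comes only from the travel term $\sqrt{2L}$. When populations are scaled up on a fixed network, $L$ grows linearly and $C$ grows quadratically. The guarantee of Theorem~\ref{thm:confluent} then tends to $(1+\varepsilon)4\kappa$.

\section{Conclusion}
We have shown that the social optimum of \egres{} has a polynomial-time constant-factor approximation on every directed network. For confluent routes, the best polynomial-time factor is $4\kappa+O(\sqrt\kappa)$ unless ${\sf P}={\sf NP}$, and an equilibrium under \crc{} with this guarantee can be found in pseudo-polynomial time. The approximability of total evacuation time under confluence is thus governed by the spread of the road capacities.

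Several questions remain. The best constant lies between $3/2$ and $896$ for unrestricted routes, and between $4$ and $6+4\sqrt2$ for confluent routes with uniform capacities. Improving moves from the outcome of \swa{} lead to an unrestricted equilibrium of cost at most $896\cdot\OPT$, but we make no claim that these moves can be computed efficiently. A combinatorial method for the labeling program would help to make \ila{} practical.

\appendices
\section{Proof of Lemma~\ref{lem:round}}
\label{app:round}
\subsection{Invariants}
Give each edge that enters a safe node a private new head, called a \emph{terminal}. We will contract the non-safe nodes into terminals, and the sources contracted into a terminal $B$ will form a branch. A non-safe node that has not been contracted is \emph{free}. Let $x_B$ be the weight contracted into $B$ so far, and let $\mathrm{in}(B)$ be the flow entering $B$. Put $w_v=r_v=0$ for non-sources.

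Throughout, we delete edges without flow, merge parallel edges, and ignore isolated nodes. The working graph stays acyclic. We maintain two invariants, which hold initially.
\begin{enumerate}[label=(I\arabic*),leftmargin=*]
\item The flow sends $r_v$ from each free source $v$ to the terminals. At most one unit leaves each free node, and at most one unit enters each terminal.
\item For all $t\ge0$,
\[
\sum_{\substack{v\text{ contracted}\\h_v>t}}r_v+\sum_{B:\,x_B>t}\mathrm{in}(B)\le|\{B:x_B>t\}| .
\]
\end{enumerate}

\subsection{Operations}
While an edge remains, we apply one of three operations.

\textbf{Contraction.} Suppose that a free node $v$ has only one outgoing edge, and that it enters a terminal $B$. Select one original edge that it represents, to be used by all routes through $v$. Contract $v$ into $B$, increase $x_B$ by $w_v$, and let $h_v$ be the new value of $x_B$.

This lowers $\mathrm{in}(B)$ by $r_v$, so (I1) is preserved. For $t<h_v-w_v$ and for $t\ge h_v$, neither side of (I2) changes. For the remaining $t$, the right side grows by $1$. The left side grows by the old value of $\mathrm{in}(B)$, which is at most $1$.

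If no contraction applies, form an auxiliary graph from the working graph by adding the reverse of each edge that enters a terminal. Every node now has an outgoing arc. Let $\mathcal K$ be a strongly connected component that no arc leaves. It has at least two nodes.

\textbf{Cycle canceling.} Suppose that $\mathcal K$ has a simple directed cycle with at least three arcs. Such a cycle does not contain both an edge and its reverse. Decrease the flow on the working edges in the cycle, and increase it equally on the edges whose reverses are in the cycle, until some flow becomes zero.

At a terminal on the cycle, one incoming edge gains and another loses. At a free node on the cycle, one outgoing edge loses, and either an incoming edge loses or another outgoing edge gains. So flow is conserved, no outflow increases, and every $\mathrm{in}(B)$ is unchanged. Both invariants are preserved.

\textbf{Shifting between leaves.} Suppose that $\mathcal K$ has no such cycle. Every arc of $\mathcal K$ then lies on a cycle of length two. Since the working graph is acyclic, every arc joins a free node and a terminal, and its reverse is present. The underlying undirected graph has no cycle, so it is a tree.

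All outgoing edges of a free node of $\mathcal K$ are in this tree. So a free leaf would allow a contraction, and hence all leaves are terminals. All incoming edges of a terminal of $\mathcal K$ are also in the tree, so a leaf has exactly one incoming edge.

Choose two leaves $A$ and $B$ with $x_A\ge x_B$. Along the tree path from $A$ to $B$, alternately decrease and increase the flow by a common amount, starting with a decrease, until some flow becomes zero. The outflows of free nodes and the inflows of inner terminals do not change. The inflow of $A$ falls, and that of $B$ rises by the same amount. We still have $\mathrm{in}(B)\le1$, because all of this flow leaves a single free node. Since $x_B>t$ implies $x_A>t$, the left side of (I2) does not increase.

\subsection{Running Time and Guarantee}
We can decide which operation applies in polynomial time. If some arc of $\mathcal K$ has no reverse, any simple cycle through it has at least three arcs. Otherwise, we test whether the underlying graph is a tree. Every operation removes an edge. Flow values stay in $[0,1]$ and keep their common denominator. So the procedure runs in polynomial time.

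At the end every source is contracted, because a free source has positive outflow. The selected edges give confluent routes. Order each branch by time of contraction. Then (I2) becomes~\eqref{eq:tail}.

Multiplying~\eqref{eq:tail} by $2t$ and integrating over $t\ge0$ gives $\sum_vr_vh_v^2\le\sum_Bx_B^2$. Telescoping within each branch and applying the Cauchy--Schwarz inequality, with all sums over sources, we obtain
\begin{align*}
\sum_Bx_B^2&=\sum_v\big(h_v^2-(h_v-w_v)^2\big)\le2\sum_vw_vh_v\\
&\le2\Big(\sum_v\frac{w_v^2}{r_v}\Big)^{1/2}\Big(\sum_Bx_B^2\Big)^{1/2}.
\end{align*}
This proves~\eqref{eq:squares}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:compute}}
\label{app:labels}
Raise to $\mu$ every label of a non-safe node that is below $\mu$. This preserves~\eqref{eq:label}, since $\tau_e\ge1$. It does not decrease $S$ or increase $Y$. So we may restrict attention to labelings with $\beta_v\ge\mu$ for all $v\notin\cS$.

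Suppose that $b=\max_v\beta_v>K$. Follow a simple path to $\cS$ from a node attaining $b$. By~\eqref{eq:label}, the differences $\beta_v-\alpha_v$ on this path sum to at least $b-\mu\tau\ge b/2$. One of them is at least $b/(2n)$, so $Y\ge b^2/(4n^2)$ and
\[
\Phi\le Wb-b^2/(8n^2)<0 .
\]
Setting $\alpha_v=\beta_v=\mu$ at every non-safe node gives a positive value. So we may also assume $\beta_v\le K$.

For given $\beta$, the best choice of $\alpha$ is
\[
\alpha_u=\min\Big\{\beta_u,\ \min_{e=(u,v)}(\beta_v+\mu\tau_e)\Big\}.
\]
With this choice and $p_v=\beta_v^2$, the value becomes
\[
\sum_vw_v\sqrt{p_v}-\frac12\sum_{u\notin\cS}\max\Big\{0,\max_{e=(u,v)}g_e(p)\Big\},
\]
where $g_e(p)=p_u-p_v-2\mu\tau_e\sqrt{p_v}-\mu^2\tau_e^2$, and $p_z=0$ for safe $z$. Each $g_e$ is convex, so the value is concave in $p$.

We must maximize this function over the box $\mu^2\le p_v\le K^2$, $v\notin\cS$. On the box it has a Lipschitz constant of polynomial bit length. (Continuing each $\sqrt{p_v}$, $v\notin\cS$, linearly below $\mu^2$ makes it concave and Lipschitz everywhere.) It can be evaluated to any number of bits in polynomial time. The ellipsoid method maximizes such a function to additive error $\delta/2$ in polynomial time~\cite[Section~4.3]{gls1988}. Finally, round the numbers $\sqrt{p_v}$ to rationals in $[\mu,K]$, losing at most a further $\delta/2$, and define $\alpha$ by the formula above.\hfill$\square$

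\section{Best Responses under \crc{}}
\label{app:br}
For completeness, we describe the best response method of~\cite{islam2024}, allowing routes to merge at any node. Let $F$ consist of the safe nodes and the nodes on the other players' routes. A route allowed by \crc{} has a prefix that ends at its first node $x\in F$, and the rest of it is forced. The prefix is empty if the source lies in $F$. No other player uses an edge of the prefix.

For each $x\in F$ and each capacity value $c'$, take a shortest prefix to $x$ whose edges all have capacity at least $c'$. These candidates suffice. Indeed, a prefix that is no longer and no narrower than another can reproduce its arrival times at $x$, by delaying departures.

On a fixed route, evacuees that depart at different times never enter an edge together. Sending as many evacuees as possible at each successive timestep therefore minimizes both the sum and the maximum of the player's arrival times. The cheapest candidate that meets $T_{max}$ is a best response. It is found in time polynomial in the input size and $T_{max}$.

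\end{document}
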